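# Counting the Principal Components Lost to Channel Noise in Over-the-Air PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air principal component analysis (AirPCA) runs gradient descent on an unconstrained reconstruction error and uses channel noise to leave saddle points. The same noise occasionally pushes the descent path away from the optimum. We ask whether the path comes back, and answer the question exactly for the diffusion model of the algorithm. Suppose that $d$ components are sought from data of dimension $D$ and rank $r$. Almost surely, the number of components that drift into the null space of the data and never return is $\lfloor (D+d)/2\rfloor-r-1$, clipped to $[0,d]$. This number does not depend on the nonzero eigenvalues, the initial point or the signal-to-noise ratio. It is also the same for every causal power-control policy that keeps the receive power between two positive limits. In particular, the path keeps returning to the optimum if and only if $D+d\le 2r+3$. In high dimension, we further find the critical receive power below which a component decays on a time scale independent of $D$. Two remedies are given, one of which needs no extra communication.

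## I. Introduction

Distributed *principal component analysis* (PCA) finds a low-dimensional subspace for data held by many devices. The AirPCA scheme of Zhang, Zhu, Wang, Lau and Huang [1] does so by summing local gradients over a multi-access channel. It drops the orthogonality constraint, relying on Yang's description of the unconstrained error function [2]. Building on [3], it treats channel noise as a means of escaping saddle points and adapts the receive power to the current descent region.

The analysis in [1] concludes that a path expelled from the optimum region returns almost surely. That conclusion assumes a bounded strict saddle function. The assumption needs particular care when there are fewer samples than dimensions, as in the default experiments of [1]. The error function is then constant along the null space of the data, while channel noise acts in every direction. This raises a question: *how many components does AirPCA keep in the long run, and can power control change that number?*

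Existing results do not answer it. Analyses of the noisy power method [4]–[6] concern normalized iterates, which cannot escape to infinity. For the present error function, Golikov, Gusev and Yarotsky [7] identify non-global local minima in the null space that can trap the noiseless gradient flow. Noise-induced motion along a manifold of minimizers is studied in [8] and, for untied linear autoencoders, in [9].

The closest works concern Langevin dynamics at a constant temperature. Larsson [10] derives limiting low-temperature Dirichlet forms on the zero set of a potential and explains how Bessel dimensions arise along valleys. Portilheiro, Liebana, Saxe and Orbanz [11] show that Gibbs measures with vanishing regularization can favor degenerate networks, and they find a related half-dimension count for linear networks. They prove the corresponding dynamical statement for diagonal networks and conjecture an extension to linear networks. Both works rely on a Gibbs weight, which is unavailable once the noise level depends on the past of the path.

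The contributions of this paper are as follows.

- **Exact Count of Lost Components:** We determine almost surely how many components are lost for good, and the best error that is approached at arbitrarily late times. The result holds at every noise level, for all policies with bounded power range, and in the critical dimensions.
- **Critical Receive Power:** In high dimension, each component has an explicit critical power. Its limiting squared cosine with its eigenvector jumps from $1/3$ to $0$ at that power.
- **Remedies:** A penalty computed at the server restores recurrence. Power control can also prevent the loss from a good initial point if its peak power is unbounded.

The proof adapts the balancing matrix of linear networks (see, e.g., [9]), taking the balance between the null space and the range of the data instead of between two layers. Its eigenvalues are handled as in Bru's work on Wishart processes [12]. The critical case uses an iterated-logarithm Lyapunov function, in the tradition described in [13].

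Section II presents the model. Section III states the main result, and Section IV treats power control. Section V applies the count to the settings of [1], and Section VI concludes. All proofs are in the Appendix.

## II. Over-the-Air PCA System

### A. Distributed PCA Problem

Let $R\in\mathbb R^{D\times D}$ be the sample covariance matrix of the global dataset. It has rank $r$, nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ and corresponding orthonormal eigenvectors $u_1,\dots,u_r$. We assume $1\le d\le r$ and $d<D$. For $W\in\mathbb R^{D\times d}$, the error function and its gradient are

$$
F(W)=\operatorname{tr}\big[R(I-WW^T)^2\big],\qquad \nabla F(W)=2(RWW^T+WW^TR-2R)W .
$$

The server could orthonormalize its output, so we also consider the *subspace error*

$$
\mathcal E(W)=\operatorname{tr}[R(I-\Pi_W)],
$$

where $\Pi_W$ projects onto the column space of $W$. The error of centralized PCA with $j$ components is $E_j=\sum_{i>j}\lambda_i$. Both $F$ and $\mathcal E$ have minimum $E_d$. Singular values are written $s_1\ge s_2\ge\cdots$, and $\|\cdot\|$ is the Frobenius norm.

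### B. Diffusion Model of AirPCA

In round $n$, AirPCA computes $W_{n+1}=W_n-\mu(\nabla F(W_n)+\xi_n)$ with step-size $\mu$. Let $\sigma^2$ be the channel-noise power, $\nu$ the symbol normalization, $P^{\rm rx}$ the receive power and $K_{\rm act}\ge1$ the number of active devices on a sub-channel. On the time scale $t=n\mu$, the channel adds to each entry of $W$ a variance per unit time of

$$
\theta=\frac{\mu\nu^2\sigma^2\,\mathsf E[K_{\rm act}^{-2}]}{2P^{\rm rx}} .
$$

We study the resulting diffusion

$$
dW_t=-\nabla F(W_t)\,dt+\sqrt{\theta_t}\,dB_t, \tag{1}
$$

where $B$ is a standard $D\times d$ Brownian motion.

**Remark 1** (Scope). Equation (1) is the usual limit as $\mu\to0$ with $\mu/P^{\rm rx}$ held fixed [14, Ch. 11]. The data noise caused by channel truncation has variance $O(\mu)$ per unit time and disappears in this limit. All results below concern (1). We make no infinite-horizon claim for a fixed step-size, where a superlinear gradient causes a separate instability [15].

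## III. Long-Run Analysis for AirPCA

### A. Definitions and Assumptions

**Definition 1** (Admissible Power Control). A policy is *admissible* if $\theta_t$ is progressively measurable and takes values in a fixed interval $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$.

This is the condition $P^{\rm rx}\in[P^{\rm rx}_{\min},P^{\rm rx}_{\max}]$ used in [1, Theorem 2]. The two limits are arbitrary. The policy may use the whole past and may know $R$. It may therefore perform perfect region detection.

### B. Characterizing the Lost Components

**Theorem 1** (Number of Lost Components). *Define*

$$
k=\min\Big\{d,\ \max\Big\{0,\ \Big\lfloor\frac{D+d}{2}\Big\rfloor-r-1\Big\}\Big\}. \tag{2}
$$

*For every initial point and every admissible policy, the following hold almost surely.*

1. *If $k\ge1$, then for every $\alpha<1$ and all sufficiently large $t$,*
$$s_k(W_t)^2\ge t^\alpha\qquad\text{and}\qquad F(W_t)\ge E_{d-k}.$$
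*The angles between the $k$ leading left singular vectors of $W_t$ and the null space of $R$ tend to zero.*
2. *If $k<d$, then $\liminf_{t\to\infty}s_{k+1}(W_t)\le1$. If $k=0$, the path visits every nonempty open set at arbitrarily large times.*
3. *In all cases,*
$$\liminf_{t\to\infty}\mathcal E(W_t)=E_{d-k}.$$

*Proof:* See Appendices A–D.

Thus exactly $k$ singular values diverge. At its best late moments, AirPCA performs as well as centralized PCA with $d-k$ components. The two extreme cases follow directly.

**Corollary 1** (Return and Total Loss). *If $D+d\le2r+3$, the path almost surely returns to every neighborhood of every minimizer at arbitrarily large times. Otherwise, it almost surely leaves $\{F<E_{d-1}\}$ forever. If $D\ge2r+d+2$, the captured variance $\operatorname{tr}(R\Pi_{W_t})$ tends to zero almost surely.*

Formula (2) can be understood informally as follows. Split $W$ into its part $X$ in the range of $R$ and its part $Y$ in the null space. Along directions in which $Y$ is large, the gradient nearly conserves $Y^TY-X^TX$. Noise feeds $D-r$ rows of $Y$ and $r$ rows of $X$, so it increases this difference at rate $(D-2r)\theta_t$. The power multiplies both contributions by the same factor and only changes the clock.

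The eigenvalues of the difference also repel one another. When they are well separated, the $j$-th gains one unit of drift from each smaller eigenvalue and loses one to each larger eigenvalue. It then resembles a squared Bessel process of dimension

$$
D-2r+(d-j)-(j-1).
$$

Such a process diverges exactly when its dimension exceeds two, which gives (2). The delicate case is dimension two. There the next eigenvalue makes long excursions and adds enough repulsion to defeat the usual logarithmic Lyapunov function. Appendices C and D show that the path returns nevertheless.

## IV. Power Control and Remedies

### A. Critical Receive Power

The power does not affect the count, but it does affect how soon a component decays. In high dimension the transition is sharp.

**Theorem 2** (Critical Receive Power). *Fix $d$, $r$, the nonzero eigenvalues and $\Theta>0$, and let $\theta_t=\Theta/D$. Start from a stationary point whose columns are $d$ distinct vectors among $u_1,\dots,u_r$. Consider the column that starts at $u_i$. As $D\to\infty$, its squared cosine with $u_i$ converges in probability, uniformly on bounded time intervals, to a deterministic nonincreasing function $c_i(t)$. Its overlaps with the other $u_j$ converge to zero. Moreover,*

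$$
\lim_{t\to\infty}c_i(t)=
\begin{cases}
\dfrac{1+\sqrt{1-\Theta/(2\lambda_i)}}{3-\sqrt{1-\Theta/(2\lambda_i)}}, & \Theta\le2\lambda_i,\\[2mm]
0, & \Theta>2\lambda_i .
\end{cases}
$$

*Proof:* See Appendix E.

In system parameters, the critical receive power for component $i$ is

$$
P^{\rm rx}_{{\rm c},i}=\frac{\mu D\nu^2\sigma^2\,\mathsf E[K_{\rm act}^{-2}]}{4\lambda_i}.
$$

A saddle point containing an eigenvalue below $\lambda_d$ therefore tolerates less noise than the optimum. This limits how far the power should be reduced in a saddle region. In the regime of Theorem 2, a subcritical power moves the column into the null space instead of toward a better eigenvector.

### B. Preventing the Loss

**Proposition 1** (Two Remedies).

1. *For $\eta>0$, the function $F(W)+\eta\|W^TW-I\|^2$ has the same global minimizers as $F$. If it replaces $F$ in (1), then under every admissible policy the path almost surely visits every nonempty open set at arbitrarily large times.*
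2. *Suppose $F(W_0)<E_{d-1}$. There is a feedback policy with $0<\theta_t\le\theta_{\max}$ and $\sup_{t\ge1}t^{-1}\,\mathsf E\int_0^t\theta_s^{-1}ds<\infty$ under which, almost surely, $F(W_t)<E_{d-1}$ for all $t$.*

*Proof:* See Appendix F.

The server can compute the penalty gradient $4\eta W(W^TW-I)$ without any data, so the first remedy leaves the uplink unchanged. The second shows that the peak-power limit in Theorem 1 cannot be replaced by finiteness of the average power.

## V. Application to the Experimental Settings

The default experiments in [1] use $d=10$ and $500$ samples, so $r\le500$. Formula (2) gives the following values.

| Dataset | $D$ | Smallest rank giving $k=0$ | $k$ when $r=500$ |
|---|---|---|---|
| MNIST | 784 | 396 | 0 |
| CIFAR-10 | 3072 | 1540 | 10 |
| AR | 4800 | 2404 | 10 |

With linearly independent samples, the MNIST setting is recurrent. In the other two settings, the diffusion eventually loses all ten components under every admissible policy. This does not conflict with the convergence curves in [1], which cover finitely many rounds. Theorem 1 gives no bound on the time of loss, and that time may be very long at high power.

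## VI. Concluding Remarks

In the diffusion model of AirPCA, the long-run number of retained components is determined by $D$, $d$ and $r$ alone. Power control within fixed limits cannot change it, whereas an arbitrarily small orthogonality penalty can. Two questions remain open: the time of loss above the critical power, and the effect of noise levels that differ across sub-channels.

## VII. Appendix

### A. Preliminary Lemmas

Let $\tilde u_1,\dots,\tilde u_d$ be left singular vectors of $W$. Then

$$
F(W)=\operatorname{tr}R+\sum_i(s_i^4-2s_i^2)\,\tilde u_i^TR\tilde u_i . \tag{3}
$$

Similarly, $\langle W,\nabla F\rangle=4\sum_i(s_i^4-s_i^2)\tilde u_i^TR\tilde u_i\ge-d\lambda_1$, so (1) does not explode.

In Appendices A–D we use the clock $\int_0^t\theta_s\,ds$, which is within constant factors of $t$. Write $R=\operatorname{diag}(\Lambda,0)$ and split $W$ into $X\in\mathbb R^{r\times d}$ and $Y\in\mathbb R^{(D-r)\times d}$. Put

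$$
G=X^TX,\quad H=Y^TY,\quad S=G+H,\quad A=X^T\Lambda X,\quad g=\operatorname{tr}G,\quad m=D+d-2r .
$$

With $\rho_t=2/\theta_t\in[\rho_0,\rho_1]$, the dynamics become

$$
dX=-\rho\,[\Lambda X(S-2I)+XA]\,dt+dB^X,\qquad dY=-\rho\,YA\,dt+dB^Y. \tag{4}
$$

For an Itô process $\zeta$, let $\mathsf b[\zeta]$ be its drift and $\mathsf v[\zeta]$ its rate of quadratic variation. Constants $C$ may change from line to line. They depend on the fixed parameters, but not on the state, the policy, or the large parameters $M$ and $\Gamma$ below.

Each estimate holds conditionally on the past at any finite positive stopping time, which we rename time $0$. We use Lévy's zero–one law in the following form: if the conditional probabilities of an event at all large integer times are bounded below by a positive constant, the event has probability one.

**Lemma 1.** *We have $\mathsf b[g]\le C-2\rho_0\operatorname{tr}(AS)$ and $\mathsf E\,e^{g_t}\le e^{g_0-t}+C$. For $0\le s\le t$,*

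$$
\Pr\Big(\sup_{[s,t]}g\ge\Gamma\Big)\le\big(e^{g_0-s}+C(1+t-s)\big)e^{-\Gamma}. \tag{5}
$$

*Proof:* By (4), $\mathsf v[g]=4g$ and

$$
\mathsf b[g]=rd-2\rho\operatorname{tr}(AS)-2\rho\,[\operatorname{tr}(AG)-2\operatorname{tr}A].
$$

Here $\operatorname{tr}(AS)\ge\operatorname{tr}(AG)\ge\lambda_rg^2/d$ and $\operatorname{tr}A\le\lambda_1g$. This proves the first claim and gives $\mathsf b[e^g]\le C-e^g$, from which the moment bound follows. The maximal inequality for the nonnegative supermartingale $e^{g_u}+C(t-u)$, $u\in[s,t]$, gives (5). ∎

**Lemma 2.** *Fix $c\in[1/2,2]$. Almost surely, the eigenvalues $q_1\ge\dots\ge q_d$ of $Q=H-cG$ are distinct at all positive times. They satisfy $d\langle q_i,q_j\rangle=4h_i\delta_{ij}\,dt$ and*

$$
\mathsf b[q_i]=D-r-cr+\sum_{j\ne i}\frac{h_i+h_j}{q_i-q_j}+\varphi_i, \tag{6}
$$

*where*

$$
q_i\le h_i\le q_i+6g,\qquad h_i\ge\min(c,1)\,|q_i|, \tag{7}
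$$

$$
\varphi_i=\beta_i\,[(c-1)q_i+e_i],\qquad 0\le\beta_i\le Cg,\qquad |e_i|\le C(1+g). \tag{8}
$$

*Proof:* Write $Q=W^TJW$ with $J=\operatorname{diag}(-cI_r,I_{D-r})$. The map $W\mapsto Q$ is a submersion wherever $W$ has rank $d$. Rank-deficient matrices have codimension $D-d+1\ge2$, and symmetric matrices with a repeated eigenvalue have codimension at least two. The exceptional $W$ therefore lie in finitely many submanifolds of codimension at least two. Brownian motion avoids these at positive times. By Girsanov's theorem, applied up to the exit from each ball, so does $W$.

Let $v_i$ be unit eigenvectors of $Q$. Itô's formula for a simple eigenvalue reads

$$
dq_i=v_i^TdQ\,v_i+\sum_{j\ne i}\frac{(v_i^TdQ\,v_j)^2}{q_i-q_j}.
$$

The martingale part of $v_i^TdQ\,v_j$ is $\langle JWv_i,dB\,v_j\rangle+\langle JWv_j,dB\,v_i\rangle$. This gives the stated covariations and the sum in (6), with

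$$
h_i=\|Yv_i\|^2+c^2\|Xv_i\|^2 .
$$

Comparing with $q_i=\|Yv_i\|^2-c\|Xv_i\|^2$ proves (7).

By (4), the drift of $Q$ is $(\operatorname{tr}J)I+\rho(AU+UA)$, where $U=(c-1)Q+c(c+1)G-2cI$. Take $\beta_i=2\rho\,v_i^TAv_i$. Then (8) follows from

$$
|v_i^TAGv_i|\le\lambda_1g\|Xv_i\|^2\le(\lambda_1/\lambda_r)\,g\,v_i^TAv_i .\qquad\blacksquare
$$

**Lemma 3.** *Let $a,c_1,C_1>0$, and let $\zeta\ge0$ be an Itô process on $[0,1]$ with $\zeta_0\le a$. Suppose that $\mathsf b[\zeta]\le C_1$ and $\mathsf v[\zeta]\ge c_1(\zeta-a)$ until $\zeta$ reaches $2a$. Then $\Pr(\sup_{[0,1]}\zeta<2a)$ is bounded below by a positive constant depending only on $a,c_1,C_1$.*

*Proof:* Put $w=2a-\zeta$ and $\kappa=(2C_1+c_1)^2/(4ac_1)$. Until $w$ vanishes,

$$
\mathsf b[w^2]\ge-2C_1w+c_1(a-w)\ge-\kappa w^2 .
$$

Hence $e^{\kappa t}w_t^2$, stopped when $w=0$, is a bounded submartingale. This gives $a^2\le4a^2e^\kappa\Pr(\sup_{[0,1]}\zeta<2a)$. ∎

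### B. Proof of Theorem 1: At Least $k$ Components Are Lost

Assume $k\ge1$. Then $m\ge2k+2$, and $D-r\ge m$ because $r\ge d$.

*Step 1: A drift inequality.* Since $m-2k-1\ge1$, we can choose $\epsilon\in(0,1)$ and $c=1+\epsilon$ such that

$$
D-r-cr+d-k-(1+\epsilon)^2(k+1)\ge\tfrac12 .
$$

By (7) and (8), there is $C_0$ such that on the set $\mathcal G=\{q_k\ge C_0(1+g)\}$ we have $\varphi_i\ge0$ and $h_i\le(1+\epsilon)q_i$ for all $i\le k$.

Apply Itô's formula to $V=\sum_{i\le k}q_i^{-\epsilon}$ on $\mathcal G$. By (7), each index $j>k$ contributes at least $1$ to (6) for $i\le k$. Each pair $i<j\le k$ contributes to $\mathsf b[V]$ the amount

$$
\epsilon\,\frac{h_i+h_j}{q_i-q_j}\big(q_j^{-1-\epsilon}-q_i^{-1-\epsilon}\big)\le\epsilon(1+\epsilon)^2\big(q_i^{-1-\epsilon}+q_j^{-1-\epsilon}\big).
$$

Here we used $\tanh((1+\epsilon)y)\le(1+\epsilon)\tanh y$ with $y=\frac12\log(q_i/q_j)$. The second-derivative term for index $i$ is at most $2\epsilon(1+\epsilon)^2q_i^{-1-\epsilon}$. Summing gives

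$$
\mathsf b[V]\le-\frac\epsilon2\sum_{i\le k}q_i^{-1-\epsilon}\quad\text{on }\mathcal G. \tag{9}
$$

*Step 2: Escape from a distant state.* By Lemma 1, there is a constant $g_*\ge1$ such that, from any state, $g\le g_*$ at time $g_0$ with probability at least $1/2$.

Fix $\alpha\in(0,1)$. Suppose that initially $g\le2g_*$ and $q_k\ge M$, with $M$ large, and put $s=t+M$. By (9),

$$
\mathsf b[s^{\alpha\epsilon}V]\le\epsilon s^{\alpha\epsilon}\sum_{i\le k}q_i^{-\epsilon}\Big(\frac1s-\frac1{2q_i}\Big)\le2k\epsilon\,s^{-1-(1-\alpha)\epsilon},
$$

since a summand is positive only if $q_i>s/2$. Therefore

$$
\Psi=s^{\alpha\epsilon}V+\frac{2k}{1-\alpha}\,s^{-(1-\alpha)\epsilon}
$$

is a nonnegative supermartingale until the exit from $\mathcal G$, and $\Psi_0\to0$ as $M\to\infty$.

For large $M$, with probability at least $3/4$ we have $\Psi<1$, and hence $q_k>s^\alpha$, up to and including the exit time. Summing (5) over unit intervals shows that, also with probability at least $3/4$, $g_t\le2\log s$ for all $t$. On both events no exit occurs, because $s^\alpha>C_0(1+2\log s)$. Fix such an $M$.

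*Step 3: Reaching a distant state.* From any state, first wait for time $g_0$. With probability at least $1/2$ we then have $g\le g_*$, and we restart the clock. Put $M'=M+4g_*$. Since $q_k\ge s_k(Y)^2-2g$, Step 2 applies if $s_k(Y_0)^2\ge M'$.

Otherwise, choose $O\in\mathbb R^{(D-r)\times k}$ with orthonormal columns orthogonal to the $k-1$ leading left singular vectors of $Y_0$. This is possible because $D-r\ge2k+2$. The process $Z=O^TY$ has $\|Z_0\|^2\le kM'$ and drift $-\rho ZA$. Let $\gamma_t$, $0\le t\le1$, be the straight path from $Z_0$ to $(\sqrt{M'}+\sqrt{2g_*})[I_k,0]$, and set

$$
\zeta=g+\|Z-\gamma_t\|^2 .
$$

Then $\mathsf v[\zeta]=4\zeta$, and $\mathsf b[\zeta]$ is bounded above while $\zeta\le2g_*$. Apply Lemma 3 with $a=g_*$. With probability bounded below, at time $1$ we have $g\le2g_*$ and $s_k(Y)^2\ge s_k(Z)^2\ge M'$. Step 2 then applies.

*Step 4: Conclusion.* Lévy's law now gives $\liminf_t q_k/t^\alpha\ge1$ almost surely. Since $S\succeq Q$ and $\alpha<1$ is arbitrary, the growth claim holds in the original clock as well.

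By (5) and the Borel–Cantelli lemma, $g_t=O(\log t)$. The projection of $\tilde u_i$ onto the range of $R$ has squared norm at most $g/s_i^2$, which tends to zero for $i\le k$. Ky Fan's inequality gives

$$
\sum_{i>k}\tilde u_i^TR\tilde u_i\le\lambda_1+\dots+\lambda_{d-k}.
$$

It follows that $\liminf\mathcal E(W_t)\ge E_{d-k}$. By (3), $F\ge E_{d-k}$ whenever $s_k^2\ge2$. This proves part 1 and the lower bound in part 3. That bound is trivial for $k=0$. ∎

### C. Lemma 4 and Its Proof

Fix $p\ge1$. For $x_1>\dots>x_p>0$, define

$$
\psi(x)=4\log(1+x^{1/4}),\quad \Phi=\sum_i\int_0^{x_i}\psi,\quad N=\Big(\sum_ix_i^{5/4}\Big)^{4/5},\quad T=\Phi-8p^2N .
$$

Subscripts on functions of $(x_1,\dots,x_p)$ denote partial derivatives, and $\psi_i=\psi(x_i)$. Let

$$
\mathcal Df=\sum_i\big[x_if_{ii}+(2-i)f_i\big]+\sum_{i<j}x_j\frac{f_i-f_j}{x_i-x_j},\qquad \ell_1=\log T,\qquad\ell_2=\log\ell_1 .
$$

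**Lemma 4.** *There is $x_*=x_*(p)>e^e$ such that, whenever $x_1\ge x_*$,*

$$
x_1\le T\le x_1^2,\qquad0\le T_i\le\psi_i,\qquad|T_{ii}|,\ \Big|\frac{T_i-T_j}{x_i-x_j}\Big|\le Cx_p^{-3/4}, \tag{10}
$$

$$
\mathcal DT-\frac{\sum_ix_iT_i^2}{T}\Big(1+\frac1{\ell_1}+\frac1{2\ell_1\ell_2}\Big)\le-\frac1{4\ell_2}. \tag{11}
$$

*Proof:* The function $\psi$ is increasing and concave, $\psi(x)/x^{1/4}$ is decreasing, and

$$
x\psi'(x)=\frac{x^{1/4}}{1+x^{1/4}}\le\min\{1,\psi(x)/4\}.
$$

Also,

$$
N_i=(x_i/N)^{1/4}\le\psi_i/\psi_1,\qquad x_iN_{ii}=\tfrac14N_i\big(1-(x_i/N)^{5/4}\big).
$$

Take $x_*$ so large that $\psi_1\ge32p^3$. These formulas give the derivative bounds in (10).

Put $z=\sum_ix_i$, $\bar\psi=\sum_ix_i\psi_i/z$ and $\bar v=\sum_ix_iT_i/z=\bar\psi-8p^2N/z$. For $z\ge1$ we have $\log z-\log p\le\bar\psi\le\log z+4\log2$, so $\bar v=\log z+O(1)$. Integration by parts gives

$$
T=z(\bar v-1+\vartheta),\qquad\vartheta=\frac1z\sum_i\int_0^{x_i}\frac{dy}{1+y^{1/4}}=O(z^{-1/4}).
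$$

This proves the first bound in (10) and shows that $\bar v=\ell_1+O(\ell_2)$. By the Cauchy–Schwarz inequality,

$$
\frac{\sum_ix_iT_i^2}{T}\ge\frac{\bar v^2}{\bar v-1+\vartheta}\ge\bar v+1-\vartheta .
$$

The term subtracted in (11) is thus at least $\bar v+2+1/(2\ell_2)-O(\ell_2/\ell_1)$. It suffices to prove $\mathcal DT\le\bar v+2$.

Let $\omega=(x_2/x_1)^{1/4}$, with $\omega=0$ if $p=1$. In $\mathcal D\Phi$, assign each pair $i<j$ to the index $j$, and note that $\psi_1-\psi_j\le\log(x_1/x_j)$.

- Index $1$ contributes at most $\psi_1+1$.
- Index $2$ contributes at most $1+x_2\log(x_1/x_2)/(x_1-x_2)\le1+\omega$, since the logarithmic mean is at least the geometric mean.
- By concavity, index $j\ge3$ contributes at most $(2-j)\psi_j+jx_j\psi'(x_j)\le-\psi_j/4$.

The inequality $y\log(1/y)\le\sqrt y$ on $(0,1]$ gives $\psi_1-\bar\psi\le(p-1)\omega$. Hence

$$
\mathcal D\Phi\le\bar\psi+2+p\omega-\tfrac14\sum_{j\ge3}\psi_j .
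$$

In $\mathcal DN$, all second-derivative and pair terms are nonnegative. Moreover, $N_1\ge N/z$ and, if $p\ge2$, $x_2N_{22}\ge N_2/8\ge\omega/(8p)$. Hence

$$
\mathcal DN\ge\frac Nz+\frac\omega{8p}-p\sum_{j\ge3}N_j .
$$

Combining the two bounds yields $\mathcal DT\le\bar v+2+\sum_{j\ge3}(8p^3N_j-\psi_j/4)\le\bar v+2$. ∎

### D. Proof of Theorem 1: At Most $k$ Components Are Lost

For $k=d$, the upper bound in part 3 is trivial. Assume $k<d$ and put $p=d-k$. By (2), $m-2k\le3$. Interpret $s_{k+1}(Y)^2$ as the $(k+1)$-th eigenvalue of $H$, and define

$$
\mathcal S(\Gamma)=\{g\le\Gamma,\ s_{k+1}(Y)^2\le\Gamma^{17}\}.
$$

Steps 1–3 show that, for large $\Gamma$ and any starting state in $\mathcal S(\Gamma^2)$,

$$
\Pr\big(\mathcal S(\Gamma)\text{ is never reached}\big)\le C\sqrt{\frac{\log\log\Gamma}{\log\Gamma}} . \tag{12}
$$

*Step 1: Waiting.* Let $t_0=\Gamma^2$ and $t_1=t_0+e^{\Gamma/2}$. By (5), $g<\Gamma$ throughout $[t_0,t_1]$, except with probability $Ce^{-\Gamma/2}$.

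Let $\Pi$ project onto the orthogonal complement of the $k$ leading left singular vectors of $Y_0$. The process $\|\Pi Y\|^2$ starts at no more than $d\Gamma^{34}$, has drift at most $Dd$, and dominates $s_{k+1}(Y)^2$. By Markov's inequality, $s_{k+1}(Y_{t_0})^2\le\Gamma^{35}$, except with probability $C/\Gamma$.

*Step 2: A supermartingale.* Apply Lemma 2 with $c=1-\Gamma^{-2}$, and set

$$
x_i=\frac{q_{k+i}+2\Gamma}{\Gamma^{16}},\qquad1\le i\le p.
$$

Work in the region where $g\le\Gamma$ and $x_*\le x_1\le e^{\Gamma/16}$. There $q_d\ge-\Gamma$, and

$$
x_p\ge\Gamma^{-15},\qquad0\le T_i\le\Gamma,\qquad\Gamma^{-16}h_{k+i}=x_i+O(\Gamma^{-15}).
$$

Itô's formula gives

$$
\Gamma^{16}\,\mathsf b[T]=\sum_iT_i\,\mathsf b[q_{k+i}]+2\Gamma^{-16}\sum_iT_{ii}h_{k+i}.
$$

We insert (6) and make three estimates.

- If $q_{k+i}\ge\Gamma^4$, then $\varphi_{k+i}\le0$ by (8). Otherwise, $\varphi_{k+i}\le C\Gamma^2$ and $T_i\le4x_i^{1/4}\le C\Gamma^{-3}$. In both cases, $T_i\varphi_{k+i}\le C/\Gamma$.
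- By (7), each of the $k$ leading eigenvalues contributes at most $-c$ to $\mathsf b[q_{k+i}]$. Together with the constant in (6), this is at most $D-r-cr-ck\le3-p+C\Gamma^{-2}$.
- By (10), replacing $\Gamma^{-16}h_{k+i}$ by $x_i$ in the remaining terms costs at most $C\Gamma^{-15}x_p^{-3/4}\le C/\Gamma$.

The main terms add up to

$$
(3-p)\sum_iT_i+2\sum_ix_iT_{ii}+\sum_{i<j}(x_i+x_j)\frac{T_i-T_j}{x_i-x_j}=2\mathcal DT .
$$

Consequently,

$$
\Gamma^{16}\,\mathsf b[T]\le2\mathcal DT+\frac C\Gamma,\qquad\Gamma^{16}\,\mathsf v[T]\ge4\sum_ix_iT_i^2-\frac C\Gamma .
$$

Now let $V=\sqrt{\log\log T}$. As a function of $T$, it satisfies

$$
V'=\frac1{2T\ell_1\sqrt{\ell_2}},\qquad-\frac{V''}{V'}=\frac1T\Big(1+\frac1{\ell_1}+\frac1{2\ell_1\ell_2}\Big).
$$

In our region, $T\le e^{\Gamma/8}$ and $\ell_2\le\log\Gamma$. So for large $\Gamma$, (11) gives

$$
\mathsf b[V]\le\frac{2V'}{\Gamma^{16}}\Big(\frac C\Gamma-\frac1{4\ell_2}\Big)\le-e^{-\Gamma/4}. \tag{13}
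$$

*Step 3: Descending one scale.* Any state with $g\le\Gamma$ and $x_1\le x_*$ lies in $\mathcal S(\Gamma)$, because $s_{k+1}(Y)^2\le q_{k+1}+g\le x_*\Gamma^{16}$. Apart from the exceptions in Step 1, we may therefore assume that $g<\Gamma$ and $x_*<x_1\le\Gamma^{20}$ at time $t_0$. Then $V_{t_0}\le C\sqrt{\log\log\Gamma}$.

Stop the process when it leaves the region of Step 2. By (13), the probability of leaving through $x_1=e^{\Gamma/16}$ is at most $V_{t_0}/\sqrt{\log(\Gamma/16)}$. The expected time spent in the region is at most $V_{t_0}e^{\Gamma/4}$, so the probability of remaining until $t_1$ is at most $V_{t_0}e^{-\Gamma/4}$. Leaving through $g=\Gamma$ before $t_1$ was bounded in Step 1. The only other exit is through $x_1=x_*$. This proves (12).

*Step 4: Descending all scales.* Let $\Gamma_j=\Gamma_0^{2^j}$. For a sufficiently large constant $\Gamma_0$, the bounds (12) at these scales sum to at most $1/2$. Every state lies in some $\mathcal S(\Gamma_j)$. Thus, from every state, $\mathcal S(\Gamma_0)$ is reached with probability at least $1/2$.

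*Step 5: Recovering $p$ components.* Start in $\mathcal S(\Gamma_0)$, and fix $Z^\star\in\mathbb R^{D\times p}$ and $a>0$. Let the columns of $O\in\mathbb R^{d\times p}$ be orthonormal eigenvectors for the $p$ smallest eigenvalues of $H_0$. If $k=0$, take $O=I$ instead. The process $Z=WO$ satisfies $\|Z_0\|^2\le\Gamma_0+d\Gamma_0^{17}$.

Let $\gamma_t$, $0\le t\le1$, be the straight path from $Z_0$ to $Z^\star$. Choose a constant $\delta\in(0,1]$ such that $\delta\Gamma_0\le a$ and $\delta\|\gamma_t\|^2\le a$ for all such paths. Define

$$
\zeta=\|WO-\gamma_t\|^2+\delta g .
$$

The drift of $Z$ is $-\rho(RWW^T+WW^TR-2R)Z$, and $\|RWW^T\|^2\le\lambda_1\operatorname{tr}(AS)$. While $\zeta\le2a$, Lemma 1 therefore gives

$$
\mathsf b[\zeta]\le C+C\sqrt{\operatorname{tr}(AS)}-2\delta\rho_0\operatorname{tr}(AS)\le C_1 .
$$

As a function of $W$, $\zeta$ is a nonnegative quadratic whose nonzero Hessian eigenvalues are at least $2\delta$. Its minimum is at most $a$, as seen by taking $W=\gamma_tO^T$. Hence $\mathsf v[\zeta]=\|\nabla\zeta\|^2\ge4\delta(\zeta-a)$. By Lemma 3, $\|W_1O-Z^\star\|^2<2a$ with probability bounded below.

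By Step 4 and Lévy's law, there are almost surely arbitrarily late times at which $\|W_tO-Z^\star\|^2<2a$ for some $O$ with orthonormal columns. For $k=0$ we have $O=I$, and countably many choices of $(Z^\star,a)$ give the claim about open sets.

In general, take $Z^\star=[u_1,\dots,u_p]$. We have $s_{k+1}(W)\le s_1(WO)$ and $\mathcal E(W)\le\mathcal E(WO)$, and $\mathcal E$ is continuous at $Z^\star$. Letting $a\to0$ proves part 2 and the upper bound in part 3. ∎

### E. Proof of Theorem 2

In the original clock, the pair $(X,H)$ has drift

$$
\big(-2[\Lambda X(S-2I)+XA],\ \ -2(AH+HA)+\Theta(1-r/D)I\big).
$$

This is a polynomial in $(X,H)$, whose dimension does not depend on $D$. On bounded sets, the martingale part has quadratic variation $O(1/D)$ per unit time. Doob's and Gronwall's inequalities give convergence to the limiting differential equation on every compact interval of its existence.

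From the given initial point, this equation keeps $H$ diagonal and each column of $X$ parallel to its initial eigenvector. For the column under consideration, let $a$ and $b$ be the squared norms of its two parts, and put $\lambda=\lambda_i$. Then

$$
\dot a=-4\lambda a(2a+b-2),\qquad\dot b=\Theta-4\lambda ab,\qquad(a,b)(0)=(1,0),
$$

and $c_i=a/(a+b)$. Both $a$ and $b$ stay nonnegative.

The pair $(-\dot a,\dot b)$ starts at $(0,\Theta)$ and solves a linear system with nonnegative off-diagonal entries $4\lambda a$ and $4\lambda b$. So $a$ is nonincreasing and $b$ is nondecreasing. Since $b\le\Theta t$, the solution is global. Equilibria satisfy $b=2-2a$ and $8\lambda a(1-a)=\Theta$.

If $\Theta>2\lambda$, there is no equilibrium. Hence $b\to\infty$ and $c_i\to0$.

If $\Theta\le2\lambda$, let $a_+=\frac12(1+\sqrt{1-\Theta/(2\lambda)})$. The system is cooperative in $(-a,b)$, so its flow preserves the componentwise order [16, Ch. 3]. Thus $a\ge a_+$ and $b\le2-2a_+$ at all times. The monotone limit is an equilibrium with $a\ge a_+$, and so it has $a=a_+$. This gives $c_i\to a_+/(2-a_+)$, which is the stated value. ∎

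### F. Proof of Proposition 1

*Part 1.* By (3) and Ky Fan's inequality,

$$
F\ge\operatorname{tr}R-\sum_i\tilde u_i^TR\tilde u_i\ge E_d .
$$

Equality in the second bound forces $\tilde u_i^TR\tilde u_i\ge\lambda_d>0$ for all $i$. Equality in the first then forces $s_i=1$. So the penalty vanishes at every minimizer of $F$.

With the penalty, $\mathsf b[\|W\|^2]\le C-\|W\|^2$. From every state, a fixed ball is therefore reached with probability at least $1/2$. Apply Lemma 3 to $\|W-\gamma_t\|^2$, where $\gamma$ is the straight path to any target, and then apply Lévy's law.

*Part 2.* By Sard's theorem, $F$ has a regular value $f\in(F(W_0),E_{d-1})$. By (3), $s_1^2\ge2$ implies $F\ge E_{d-1}$, so $\{F\le f\}$ is compact. Put $w=f-F(W)$ and choose $\theta=\min(w,\theta_{\max})$. While $w>0$, the coefficients of (1) are locally Lipschitz, and

$$
\mathsf b[-\log w]=-\frac{\|\nabla F\|^2}{w}+\frac{\theta\,\Delta F}{2w}+\frac{\theta\|\nabla F\|^2}{2w^2}\le C-\frac{\|\nabla F\|^2}{2w}\le C'-\frac{c'}w
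$$

for some $c'>0$. The last step holds because $\|\nabla F\|^2+w$ has a positive minimum on $\{F\le f\}$.

Since $-\log w$ is bounded below, optional stopping shows that $w$ never reaches zero and that $\mathsf E\int_0^tw_s^{-1}ds\le C(1+t)$. The bound $1/\theta\le1/w+1/\theta_{\max}$ completes the proof. ∎
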